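# Continuous Updating, Heavy Tails, and the Range of Local Adaptation in Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito (2025) combines a continuously updated GMM criterion with a spike-and-slab prior to estimate a function of spatially varying smoothness. We ask what continuous updating gains and what it costs in this construction. The gain is robustness. With $\log n$ times as many moment conditions as parameters, the quasi-Bayes posterior attains Stone's supremum-norm rate under a second-moment condition, where every Gaussian pseudo-likelihood fails. The cost is a limit on adaptation, which we determine exactly. With $p>2$ error moments, some version of the procedure adapts to all local smoothness levels in $[t_1,t_2]$ if and only if

$$\frac{t_2}{2t_2+1}\le(\min\{p,3\}-1)\,\frac{t_1}{2t_1+1}.$$

Thus, even with bounded errors, no version is optimal both for Lipschitz functions and below smoothness $1/4$. For $p\le3$, no convex loss gives a Gibbs posterior with a wider range.

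Keywords: quasi-Bayes, continuous updating, heavy tails, local adaptation.
JEL Classification Codes: C11, C14

## 1. Introduction

Let a function $h_0$ on $[0,1]$ be identified by

$$\mathbb E\left[m(h_0(X_i),Z_i)\mid X_i\right]=0,\qquad Z_i=(Y_i,X_i), \tag{1}$$

where $m$ is known and $Z_1,\dots,Z_n$ are i.i.d. If $h_0$ has Hölder exponent $t(x)$ at $x$, the benchmark for uniform estimation is the local form of the rate of Stone (1982),

$$\xi_n(x)=(\log n/n)^{t(x)/(2t(x)+1)}.$$

Ito (2025) proposes to reach this benchmark without a likelihood. The restriction (1) is multiplied by $K$ Haar functions, and the resulting continuously updated GMM criterion updates a spike-and-slab prior. Continuous updating is used there to give the quasi-Bayes posterior the correct covariance, and $K$ is left implicit.

With Haar instruments, continuous updating does more than calibrate a covariance. The criterion is exactly a sum of squared self-normalized sums over $K$ intervals, so an outlier lowers the weight of its own interval. This suggests robustness to heavy tails. It also suggests a bias when large errors have one sign more often than the other. We ask how these effects interact with local adaptation, and obtain three results.

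First, the quasi-Bayes posterior attains Stone's rate whenever the squared residuals are uniformly integrable. No truncation level or variance bound has to be supplied. In regression with symmetric errors, it adapts to every local smoothness in $(0,1]$.

Second, without symmetry the range of adaptation is limited, and we characterize it, including its boundary. Rough functions require many moment conditions, while smooth functions require few. The necessity part covers every choice of $K$, every truncation level, and every prior in the spike-and-slab class.

Third, when only $p\le3$ moments are assumed, this range is optimal among a large family of alternatives. It cannot be improved by a Gibbs posterior with any convex loss, such as a Huber loss with arbitrary threshold and learning rate.

**Literature.** Continuous updating is due to Hansen, Heaton, and Yaron (1996), and its quasi-Bayesian use to Chernozhukov and Hong (2003). Newey and Smith (2004) show that its higher-order bias depends on third moments. Kankanala (2025) obtains $L^2$ contraction rates for quasi-Bayes posteriors with Gaussian process priors.

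The closest precedent for our probabilistic argument is Minsker and Ndaoud (2021). They estimate a scalar mean by weighting block means with inverse powers of block standard deviations. They prove sub-Gaussian deviation bounds, with an upper bound on the bias of the same polynomial order as ours. Lemma A.2 adapts their self-normalization idea to the GMM criterion.

Supremum-norm adaptation of spike-and-slab posteriors is known in correctly specified models (Hoffmann, Rousseau, and Schmidt-Hieber, 2015; Yoo, Rivoirard, and Rousseau, 2017; Naulet, 2022). Ročková and Rousseau (2023) establish local adaptation under Gaussian noise.

Under heavy tails, Chen and Christensen (2015) attain Stone's rate by series least squares with $2+1/t$ moments. Ben-Hamou and Guyader (2023) need only two moments, using median-of-means estimators tuned to a known Lipschitz class. Brown, Cai, and Zhou (2008) and Chichignoud and Lederer (2014) adapt to smoothness, but for a median or a centre of symmetry. Syring and Martin (2023) give global rates for Gibbs posteriors with clipped losses. The trade-off between truncation bias and robustness is familiar from Catoni (2012) and Sun, Zhou, and Fan (2020). We know of no earlier posterior shown to attain Stone's rate for a conditional mean under second moments, nor of an earlier characterization of the range of adaptation.

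**Organization of the paper.** Section 2 sets out the framework, Section 3 states the results, and Section 4 discusses their limits. Appendix A analyzes the criterion, and Appendix B proves the theorems.

**Notation.** We write $|A|$ for the length of an interval or the size of a finite set, and $\operatorname{osc}_Ah=\sup_Ah-\inf_Ah$. The positive constants $c,C$ depend only on the quantities fixed in the assumptions. "With probability approaching one" is abbreviated w.p.a.1. For $j=1,2$, put $r_j=t_j/(2t_j+1)$ and $\xi_{n,j}=(\log n/n)^{r_j}$. Finally, $\bar p=p\wedge3$.

## 2. Modeling framework

2.1. **Conditional moment model with heavy tails.** Fix $M\ge10$, $s>0$, $t_1\in(0,1]$, and a function $\omega$ with $\omega(u)\to0$ as $u\to\infty$. Dots denote derivatives in the first argument of $m$.

**Assumption 2.1.** The map $a\mapsto m(a,z)$ is twice continuously differentiable, with $1/M\le\dot m\le M$ and $|\ddot m|\le M$.

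Mean regression corresponds to $m(a,z)=a-y$. Smooth link models $m=g(a)-y$ with such derivative bounds are also covered, as are ratios of conditional means $m=ay_2-y_1$ with $y_2\in[1/M,M]$.

Write $e_i=m(h_0(X_i),Z_i)$. Let $f$ be the density of $X_i$, and put

$$G(x)=\mathbb E[\dot m(h_0(x),Z_i)\mid X_i=x],\qquad v(x)=\mathbb E[e_i^2\mid X_i=x].$$

**Assumption 2.2.** For a function $t:[0,1]\to[t_1,1]$, the law $P$ of $Z_i$ satisfies (1) and the following conditions.

(1). $\|h_0\|_\infty\le M$, and $|h_0(y)-h_0(x)|\le M|y-x|^{t(x)}$ for all $x,y$.

(2). The functions $f,G,v$ take values in $[1/M,M]$ and are $s$-Hölder with constant $M$.

(3). $\sup_x\mathbb E[e_i^2\mathbf 1\{|e_i|>u\}\mid X_i=x]\le\omega(u)$ for all $u>0$.

For $p>2$, let $\mathcal P_p(t)$ be the class obtained by replacing part (3) with $\sup_x\mathbb E[|e_i|^p\mid X_i=x]\le M^p$. This implies part (3) with $\omega(u)=M^pu^{2-p}$.

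2.2. **Spike-and-slab priors.** Let $\phi_\nu$, $\nu=(l,k)$, be the orthonormal Haar basis, with $\phi_{-10}=1$. For a deterministic $L=L_n$ with $2^L\le n$, set

$$\Lambda_L=\{(-1,0)\}\cup\{(l,k):0\le l<L,\ 0\le k<2^l\}.$$

The prior draws an active set $\lambda\subset\Lambda_L$ and then sets $h=\sum_{\nu\in\lambda}\beta_\nu\phi_\nu$.

**Assumption 2.3.** There are positive constants $\kappa,c_R,C_R$ and a possibly empty set $\Lambda^0\subset\Lambda_L$ of nodes that are always active, such that

$$n^{-\kappa}\le\frac{\Pi(\lambda\cup\{\nu\})}{\Pi(\lambda)}\le\kappa2^{-l}\qquad\text{for }\lambda\supset\Lambda^0,\ \nu=(l,k)\notin\lambda .$$

Given $\lambda$, the active coefficients are independent with a density $q$ satisfying $q\le C_R$ on $\mathbb R$ and $q\ge c_R$ on $[-M-1,M+1]$.

This covers the priors in Assumptions 2.3 and 3.6 of Ito (2025), with $R\ge M+1$ there.

2.3. **Quasi-Bayes framework.** Let $\phi^K$ be the vector of the first $K=2^J$ Haar functions, with $K$ deterministic. Put $g_i(h)=m(h(X_i),Z_i)\phi^K(X_i)$ and

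$$Q(h)=\frac12\Big(\sum_ig_i(h)\Big)^T\Big(\sum_ig_i(h)g_i(h)^T\Big)^{-1}\Big(\sum_ig_i(h)\Big).$$

The quasi-Bayes posterior is $\Pi_n(dh)\propto e^{-Q(h)}\Pi(dh)$.

The criterion is invariant under nonsingular linear transformations of the instruments. We may therefore replace $\phi^K$ with the indicators of the $K$ dyadic intervals $I$ of length $1/K$, which we call *cells*. This gives

$$Q(h)=\frac12\sum_IT_I(h),\qquad T_I(h)=\frac{S_I(h)^2}{V_I(h)}, \tag{2}$$

where

$$S_I(h)=\sum_{X_i\in I}m(h(X_i),Z_i),\qquad V_I(h)=\sum_{X_i\in I}m(h(X_i),Z_i)^2 .$$

We take (2) as the definition, with $0/0=0$. Let $n_I$ be the number of observations in $I$, so that $T_I\le n_I$, and put $N=n/K$. We always assume $N\to\infty$, since otherwise empty cells make the matrix above singular.

**Definition 2.4.** Let $t_1\le t_2\le1$ and $p>2$. A sequence of posteriors *adapts over $[t_1,t_2]$ under $p$ moments* if, for every $D_n\to\infty$,

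$$\sup_{t:[0,1]\to[t_1,t_2]}\ \sup_{P\in\mathcal P_p(t)}\mathbb E_P\Pi_n\Big[\sup_x\frac{|h(x)-h_0(x)|}{\xi_n(x)}>D_n\Big]\to0 .$$

## 3. Local adaptation under heavy tails

### 3.1. Contraction rate under second moments.

The bias of continuous updating is measured by

$$\rho_N=\sup_x\mathbb E\left[|e_i|\left(1\wedge e_i^2/N\right)\mid X_i=x\right].$$

Assumption 2.2 gives $\rho_N\le MN^{-1/2}$. On $\mathcal P_p(t)$ we have $\rho_N\le M^3N^{-(\bar p-1)/2}$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold, with $2^l<n^{1/4}$ for all $(l,k)\in\Lambda^0$. Suppose that*

$$n^{1/4}\le2^L\le K/\log n,\qquad K=o(n/\log n). \tag{3}$$

*Put $\rho=\rho_N$. There is a constant $D$ such that, uniformly over $t$ and $P$ satisfying Assumption 2.2,*

$$\mathbb E_P\Pi_n\Big[\sup_x\frac{|h(x)-h_0(x)|}{\xi_n(x)+2^{-Lt(x)}+\rho}>D\Big]\to0 .$$

*In mean regression with conditionally symmetric errors, the same holds with $\rho=0$.*

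*Proof.* See Appendix B.1. □

A natural choice is

$$2^L\asymp(n/\log n)^{1/(2t_1+1)},\qquad 2^L\log n\le K<2^{L+1}\log n. \tag{4}$$

It satisfies (3) and gives $N\asymp\xi_{n,1}^{-2}$ and $2^{-Lt(x)}\lesssim\xi_n(x)$. Substitution in Theorem 3.1 yields the following.

**Corollary 3.2.** *Take the model and prior of Theorem 3.1.*

*(i) Under (4), the posterior contracts in the supremum norm at rate $\xi_{n,1}$.*

*(ii) In mean regression with conditionally symmetric errors, choose $K\asymp n/\log^2n$ and $2^L\asymp n/\log^3n$ subject to (3). The posterior then contracts at rate $\xi_n(x)$, whatever the value of $t_1>0$.*

### 3.2. The exact range of adaptation.

The next result shows that the term $\rho_N$ is unavoidable. It also shows that a rich sieve cannot compensate for too few moment conditions.

**Theorem 3.3.** *Consider mean regression with uniform $X_i$. Let $e_i$ be independent of $X_i$, with mean zero, variance at most $M$, and values in $\{-1\}\cup[2,\infty)$. Its law may depend on $n$. For any $L$, any $K$, and any prior satisfying Assumption 2.3, the following hold.*

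*(i) If $h_0\equiv1$ and $\sqrt n\rho_N\to\infty$, then $\mathbb E\Pi_n[\|h-h_0\|_\infty\le c\rho_N]\to0$ for some $c>0$.*

*(ii) If $\liminf_nK(\log n/n)^{1/(2t_1+1)}=0$, there are $D_n\to\infty$ and functions $h_0=h_{0,n}$, satisfying Assumption 2.2 (1) with $t\equiv t_1$, for which*

$$\mathbb E\Pi_n[\|h-h_0\|_\infty\ge D_n\xi_{n,1}]\not\to0 .$$

*Proof.* See Appendix B.2. □

We can now state the main result.

**Theorem 3.4.** *Let $p>2$ and $0<t_1\le t_2\le1$, and consider the condition*

$$\frac{t_2}{2t_2+1}\le(\bar p-1)\,\frac{t_1}{2t_1+1}. \tag{5}$$

*(i) If (5) holds, the quasi-Bayes posterior tuned by (4) adapts over $[t_1,t_2]$ under $p$ moments, for every moment function and prior allowed in Theorem 3.1.*

*(ii) If (5) fails, then in mean regression no choice of $L$, $K$, and prior satisfying Assumption 2.3 does so.*

*Proof.* Under (4) and (5),

$$\rho_N\lesssim\xi_{n,1}^{\bar p-1}\le\xi_{n,2}\le\xi_n(x),$$

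so Theorem 3.1 gives (i).

For (ii), suppose the posterior adapts. Theorem 3.3 (ii), applied with the centred law on $\{-1,2\}$, forces $N\le n^{2r_1+o(1)}$. If $p\ge3$, keep this error law. If $p<3$, put mass $N^{-p/2}$ at $\sqrt N$ and distribute the rest on $\{-1,2\}$ so that the mean is zero.

In both cases, $h_0\equiv1$ gives a member of $\mathcal P_p(t_2)$ with

$$\rho_N\ge N^{-(\bar p-1)/2}\ge n^{-(\bar p-1)r_1-o(1)} .$$

Since (5) fails, $\rho_N/\xi_{n,2}\to\infty$, and in particular $\sqrt n\rho_N\to\infty$. Theorem 3.3 (i) now contradicts adaptation. □

The tuning (4) uses $t_1$ but not $p$, $t_2$, $f$, or $v$. For $t_2=1$, condition (5) reads $t_1\ge1/(3\bar p-5)$. The range therefore widens from a single point as $p\downarrow2$ to $[1/4,1]$ at $p=3$, and further moments do not widen it.

**Remark 3.5.** Theorem 3.4 of Ito (2025) asserts contraction at rate $\xi_n(x)$ for every $t(\cdot)$ bounded away from zero, under high-level conditions on the criterion. In mean regression with the fixed error law on $\{-1,2\}$, no sequence $K$ delivers that conclusion both for $t\equiv1$ and for a given $t\equiv t_1<1/4$. The argument there treats each coordinate of the normalized GMM score as $O_p(n^{-1/2})$. Appendix B.2 shows that the coordinate of $\phi_{-10}$ has a drift of order at least $\rho_N$, which is of order $K/n$ for this law.

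### 3.3. Comparison with convex losses.

In mean regression one could instead use a Gibbs posterior

$$\Pi_n^\ell(dh)\propto\exp\Big\{-\sum_i\ell_n(h(X_i)-Y_i)\Big\}\Pi(dh),$$

where $\ell_n:\mathbb R\to[0,\infty)$ is convex and nonrandom. The loss absorbs the learning rate and may depend on $n,p,t_1,t_2$.

**Theorem 3.6.** *Let $\Pi$ satisfy Assumption 2.3, and suppose that $\Pi_n^\ell$ adapts over $[t_1,t_2]$ under $p>2$ moments. Then*

$$\frac{t_2}{2t_2+1}\le(p-1)\,\frac{t_1}{2t_1+1}.$$

*If $\ell_n(a)=c_na^2$ with $c_n>0$, then also $p\ge2+1/t_1$. This last conclusion holds for arbitrary priors.*

*Proof.* See Appendix B.3. □

For $p\le3$, continuous updating therefore attains the bound that constrains every convex loss.

The quadratic case isolates the role of the weighting matrix. Suppose the errors are homoskedastic and $L\le J$. Replacing $V_I(h)$ in (2) with the infeasible value $n_Iv$ turns $Q$ into a quadratic loss, up to an additive constant. That posterior misses the rate $\xi_{n,1}$ whenever $p<2+1/t_1$, even at known smoothness. By Corollary 3.2, the feasible continuously updated version attains it.

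## 4. Discussion

The number of moment conditions acts as a truncation parameter. In effect, continuous updating discounts errors larger than $\sqrt{n/K}$. Resolving smoothness $t_1$ keeps this level below about $1/\xi_{n,1}$, and the resulting bias determines the largest smoothness to which the posterior can adapt.

Our lower bounds concern the stated posteriors and are not minimax bounds. They leave open whether a quasi-Bayes procedure with locally data-dependent instruments can adapt over all of $(0,1]$ under second moments. The upper bound requires a differentiable, strongly monotone moment function, so it excludes quantile restrictions. We make no claim about the coverage of credible sets.

# Appendices

## A. Controlling the continuously updated criterion

We begin with a standard inequality, proved by the symmetrization argument of Giné, Götze, and Mason (1997).

**Lemma A.1.** *Let $e_i$ be independent and centred, with $\sum\mathbb Ee_i^2\le\sigma^2$ for some $\sigma>0$. Put $S=\sum e_i$ and $V=\sum e_i^2$. Then, for $u>0$,*

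$$\mathbb P\big(|S|\ge u\sqrt{V+\sigma^2}\big)\le4e^{-u^2/64}.$$

*Proof.* We may assume $u\ge4$. An independent copy satisfies $|S'|\le2\sigma$ and $V'\le4\sigma^2$ with probability at least $1/2$. Together with the event in the statement, these inequalities imply

$$|S-S'|\ge\frac u2\sqrt{V+\sigma^2}\ge\frac u{\sqrt{32}}\Big(\sum(e_i-e_i')^2\Big)^{1/2}.$$

Apply Hoeffding's inequality to the signs of the symmetric variables $e_i-e_i'$. □

In the rest of this appendix and in Appendix B.1, we assume the conditions of Theorem 3.1 and work along an arbitrary sequence of pairs $(t,P)$. This gives the stated uniformity.

Call the dyadic intervals $B$ of length $2^{-L}$ *blocks*. Each block contains $K|B|\ge\log n$ cells, and a prior draw $h$ has a constant value $h_B$ on it. Identifying a number with a constant function, write

$$Q(h)=\sum_BF_B(h_B),\qquad F_B(a)=\frac12\sum_{I\subset B}T_I(a),\qquad d_B(a)=\sup_{x\in B}|a-h_0(x)|.$$

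On each maximal dyadic interval of length at most $n^{-1/4}$, replace $fG^2/v$ with its average. Call the resulting step function $w$. It is bounded above and away from zero, and $\|w-fG^2/v\|_\infty\to0$. Whenever $w$ appears as a number, it denotes its constant value on the interval under consideration.

**Lemma A.2.** *There are a constant $\eta_0\in(0,1]$ and random variables $\zeta_I$ such that the following hold w.p.a.1, with deterministic and uniform $o(1)$ terms.*

(1). *$Q$ is $Cn$-Lipschitz in the supremum norm on $\{\|h-h_0\|_\infty\le\eta_0\}$.*

(2). *If $d_B(a)\le\eta_0$, then*

$$\Big|F_B'(a)-\sum_{I\subset B}\zeta_I\Big|\le Cn|B|(d_B(a)+\rho),\qquad\Big|\frac{F_B''(a)}{n|B|}-w\Big|\le Cd_B(a)+o(1).$$

(3). *$F_B(h_0(x))=o(n|B|)$ for $x\in B$. For each fixed $\epsilon\in(0,1)$ and all large $n$, $d_B(a)\ge\epsilon$ implies $F_B(a)\ge c\epsilon^2n|B|$.*

(4). *For dyadic $A$ with $2^{-L}\le|A|\le n^{-1/4}$, we have $|\sum_{I\subset A}\zeta_I|\le C\sqrt{n|A|\log n}$. Moreover, with $z_\nu=(nw)^{-1/2}\sum_I\phi_\nu(I)\zeta_I$,*

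$$\sum_{\nu=(l,k)\in\Lambda_L:\ 2^l\ge n^{1/4}}2^{-l}\exp(0.55\,z_\nu^2)\le n^{1/4}.$$

*Proof.* Since $N/\log n\to\infty$, Bernstein's inequality gives $n_I=Nf(x)(1+o(1))$ uniformly over $I$ and $x\in I$, w.p.a.1. We condition on such a design. Dots on $S_I,V_I,T_I$ denote derivatives with respect to a constant added to $h$. An omitted argument is $h_0$.

*Self-normalization.* Choose $u_0$ with $\omega(u_0)\le1/(2M)$. Then $\mathbb E[e_i^2\mathbf 1\{|e_i|\le u_0\}]\ge1/(2M)$. By Jensen's inequality, $N\rho_N\ge c$. By Hoeffding's inequality, $\min_IV_I\ge c_0N$ w.p.a.1 for some $c_0>0$. Define

$$\bar V_I=V_I\vee c_0N,\qquad\tau_I=\frac{|S_I|}{\bar V_I^{1/2}},\qquad U_I=\frac{S_I\dot S_I}{\bar V_I}-\frac{S_I^2\dot V_I}{2\bar V_I^2},\qquad H_I=\frac{\dot S_I^2}{\bar V_I},$$

and put $\zeta_I=U_I-\mathbb EU_I$. These variables are independent across cells.

By Lemma A.1, the $\tau_I$ are uniformly sub-Gaussian. Since $|\dot V_I|\le2M\sqrt{n_IV_I}\le C\bar V_I$ and $\tau_I^2\le n_I$,

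$$|U_I|\le C\sqrt N\tau_I,\qquad 0\le H_I\le CN. \tag{A.1}$$

W.p.a.1, every cell has $\bar V_I=V_I$, $U_I=\dot T_I/2$, and $T_I\le C\log n$.

*Deterministic expansions.* Work on this event, and let $\eta=\sup_I|h-h_0|$. Assumption 2.1 gives

$$|S_I(h)-S_I|+|\dot S_I(h)-\dot S_I|\le CN\eta,\qquad|V_I(h)^{1/2}-V_I^{1/2}|\le C\sqrt N\eta. \tag{A.2}$$

For $\eta\le\eta_0$ with $\eta_0$ small, it follows that $V_I(h)=V_I(1+O(\eta))\ge cN$ and $T_I(h)\le C(\log n+N\eta^2)$. Cauchy–Schwarz then gives $\sum_{X_i\in I}|m(h(X_i),Z_i)|\le CV_I(h)$.

Along directions bounded by one, the first and second derivatives of $S_I(h)$ are therefore $O(N)$, and those of $V_I(h)$ are $O(V_I(h))$. Hence those of $T_I(h)$ are $O(N)$. This proves (1), and also

$$|\dot T_I(h)/2-U_I|\le CN\eta. \tag{A.3}$$

At $h$, suppressing the subscript,

$$\frac{\ddot T}2=\frac{\dot S^2}V+\frac{S\ddot S}V-\frac{2S\dot S\dot V}{V^2}-\frac{S^2\ddot V}{2V^2}+\frac{S^2\dot V^2}{V^3}.$$

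The last four terms are $O(\sqrt{NT})$, so

$$|\ddot T_I(h)/2-H_I|\le C\big(N\eta+\sqrt{N\log n}\big). \tag{A.4}$$

*Bias.* The second term of $U_I$ has bounded expectation. By Cauchy–Schwarz, so does $S_I(\dot S_I-\mathbb E\dot S_I)/\bar V_I$. Thus $|\mathbb EU_I|\le C+CN|\mathbb E[S_I/\bar V_I]|$.

The variable $\bar V_{I,-i}=(V_I-e_i^2)\vee c_0N$ is independent of $e_i$. Consequently,

$$\big|\mathbb E[e_i/\bar V_I]\big|=\big|\mathbb E[e_i(\bar V_I^{-1}-\bar V_{I,-i}^{-1})]\big|\le\frac CN\,\mathbb E\big[|e_i|(1\wedge e_i^2/N)\big].$$

Summing over $i$ gives $|\mathbb EU_I|\le CN\rho_N$. In regression, $U_I$ is an odd function of the errors, so its mean is zero under symmetry. With (A.3), this proves the first part of (2).

*Curvature and separation.* Assumption 2.2 (3) supplies the weak law of large numbers and the Lindeberg condition. Uniformly over $I$ and $x\in I$,

$$\dot S_I/n_I-G(x)\to_p0,\qquad V_I/n_I-v(x)\to_p0,\qquad S_I/\sqrt{n_Iv(x)}\Rightarrow\mathcal N(0,1). \tag{A.5}$$

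Hence there is $\epsilon_n\to0$ such that each cell satisfies $|H_I/N-w|\le\epsilon_n$ and $V_I\le CN$ with probability at least $1-\epsilon_n$. Call such a cell *good*.

Fix $\epsilon>0$. Among $k\ge\log n$ cells, the probability that at least $\epsilon k$ are not good is at most $2^k\epsilon_n^{\epsilon k}\le n^{-2}$ for large $n$. Thus, w.p.a.1, all but an $o(1)$ fraction of the cells in every block are good. Together with (A.1) and (A.4), this completes (2).

The first part of (3) follows from $T_I(h)\le C(\log n+N\eta^2)$ and $\operatorname{osc}_Bh_0\to0$. Now let $d=d_B(a)\ge\epsilon$. For large $n$, the function $a-h_0$ has constant sign and modulus at least $d/2$ on $B$. On a good cell, $|S_I|\le C\sqrt{N\log n}=o(N)$, so $\dot m\ge1/M$ gives $|S_I(a)|\ge cNd$. By (A.2), $V_I(a)\le CN(1+d^2)$. Therefore $T_I(a)\ge cN\epsilon^2$, which proves (3).

*Noise.* By (A.1) and (A.5), the centred variables $\zeta_I/\sqrt{Nw}$ are uniformly sub-Gaussian and converge in law to $\mathcal N(0,1)$, uniformly in $I$. The second derivatives of their cumulant generating functions therefore tend to one uniformly on $[-2,2]$. Hence

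$$\log\mathbb E\exp\big(\theta\zeta_I/\sqrt{Nw}\big)\le(1+o(1))\theta^2/2,\qquad|\theta|\le2 .$$

Each $z_\nu$, and each $(n|A|w)^{-1/2}\sum_{I\subset A}\zeta_I$, is a signed sum of $k\ge\log n$ such variables divided by $\sqrt k$. For any such sum $z$, Chernoff's bound gives

$$\mathbb P(|z|>u)\le2e^{-0.48u^2},\qquad0\le u\le2\sqrt{\log n}.$$

There are at most $3n$ of these sums, so w.p.a.1 all satisfy $z^2\le2.2\log n$. Also, $\mathbb E[e^{0.45z^2}\mathbf 1\{z^2\le2.2\log n\}]\le C$. The weights $2^{-l}$ in (4) sum to at most $L$, so the sum there is $n^{0.22}O_p(\log n)$. □

## B. Proofs of the main results

### B.1. Proofs for Section 3.1.

Because $Q$ is bounded and nonconvex, we compare each draw with a local modification of itself.

**Lemma B.1.** *Let Assumption 2.3 hold, with $\|h_0\|_\infty\le M$. Suppose $Q$ is $Cn$-Lipschitz on $\{\|h-h_0\|_\infty\le\eta_0\}$ for a fixed $\eta_0\in(0,1]$. Let $\emptyset\ne\Gamma\subset\Lambda_L$. Suppose every $h$ in an event $E$ has a modification $h'$, with the same coefficients outside $\Gamma$, such that*

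$$\|h'-h_0\|_\infty\le\eta_0/2,\qquad Q(h')\le Q(h)-u .$$

*Then $\Pi_n(E)\le n^{C_0|\Gamma|}e^{-u}$ for large $n$, where $C_0$ depends only on the prior constants.*

*Proof.* Condition on the coefficients outside $\Gamma$, and let $\mathcal Z$ be the conditional normalizing constant. Given $h\in E$, consider the box of radius $n^{-4}$ around the $\Gamma$-coefficients of $h'$.

Functions in this box are within $n^{-3}$ of $h'$. Their criterion is thus at most $Q(h)-u+1$, and their coefficients lie in $[-M-1,M+1]$. The box has conditional prior mass at least $\{2c_Rn^{-4}/(1+n^\kappa)\}^{|\Gamma|}$. Hence $e^{-Q(h)}/\mathcal Z\le n^{C_0|\Gamma|}e^{-u}$. Integrate over $E$. □

*Proof of Theorem 3.1.* We work on the event of Lemma A.2.

*Step 1: uniform consistency.* We slice by the set of coordinates at which $h$ is wrong, as Naulet (2022) does for wavelet coefficients. Fix $\epsilon\in(0,\eta_0/2)$. For a nonempty set $\mathcal B$ of blocks, let $E_{\mathcal B}$ be the event that $d_B(h_B)\ge\epsilon$ exactly for $B\in\mathcal B$.

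On each of these blocks, replace $h_B$ with a value of $h_0$ on $B$. This changes only coefficients in a fixed set of at most $(L+1)|\mathcal B|$ nodes. By Lemma A.2 (3), it lowers $Q$ by at least $c\epsilon^2n2^{-L}|\mathcal B|$.

Condition (3) gives $n2^{-L}/\log^2n\to\infty$. Lemma B.1 therefore yields $\Pi_n(E_{\mathcal B})\le n^{-2|\mathcal B|}$ for large $n$. The sum over $\mathcal B$ is at most $(1+n^{-2})^n-1$. Hence, for some $\eta_n\to0$,

$$\Pi_n[\|h-h_0\|_\infty>\eta_n]\to0 .$$

*Step 2: posterior draws have small scores.* Suppose $\|h-h_0\|_\infty\le\eta_n$ and $|\partial Q(h)/\partial\beta_\nu|>C_1\sqrt{n\log n}$. Move $\beta_\nu$ by $\sqrt{\log n/n}$ in the direction of descent. This changes $h$ by $o(1)$ in the supremum norm, and $\partial^2Q/\partial\beta_\nu^2\le Cn$ along the way. Thus $Q$ falls by at least $(C_1-C)\log n$.

For large $C_1$, Lemma B.1 and a union bound show that

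$$E=\Big\{\|h-h_0\|_\infty\le\eta_n,\ \max_\nu|\partial Q(h)/\partial\beta_\nu|\le C_1\sqrt{n\log n}\Big\}$$

has posterior probability tending to one. The second constraint has the form used by Candès and Tao (2007).

For dyadic $A$ with $|A|\ge2^{-L}$, the Haar coefficients of $\mathbf 1_A$ have absolute sum at most $C|A|^{1/2}$. Put $\delta_A=\sqrt{\log n/(n|A|)}$. On $E$,

$$\Big|\sum_{B\subset A}F_B'(h_B)\Big|\le Cn|A|\delta_A. \tag{B.1}$$

*Step 3: an oracle partition.* Put $b_A=\operatorname{osc}_Ah_0+\rho$. For a constant $\gamma\in(0,1)$ chosen below, call a dyadic interval $A$ *flat* if $2^{-L}\le|A|\le n^{-1/4}$ and $b_A\le\gamma\delta_A$. Let $\mathcal A$ be the partition formed by the maximal members of the family of flat intervals and blocks.

Fix $A\in\mathcal A$ and a value $a_A$ of $h_0$ on $A$. Let $\Lambda_A$ be the set of nodes in $\Lambda_L$ supported in $A$. It is disjoint from $\Lambda^0$. On $A$, write

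$$h=a_A+\alpha+u,\qquad\alpha\in\mathbb R,\qquad u=\sum_{\nu\in\Lambda_A}\beta_\nu\phi_\nu .$$

For $h\in E$, the numbers $a_A$, $a_A+\alpha$, and $h_B$ are within $o(1)$ of $h_0$ on every block $B\subset A$. Between them, $F_B''=n|B|(w+o(1))$. Expanding (B.1) around $a_A$ and using Lemma A.2 (2) and (4) gives

$$|\alpha|\le C(\delta_A+b_A)+o(1)|A|^{-1/2}\|u\|_2. \tag{B.2}$$

*Step 4: no coefficient inside the partition is active.* If $A$ is a block, then $u=0$. Otherwise $A$ is flat, and (B.2) gives $n|A|\alpha^2\le C\log n+o(n\|u\|_2^2)$. Since $\int u=0$, Taylor expansion around $a_A$ yields, on $E$,

$$Q(h)-Q(h-u)=\sum_{B\subset A}F_B'(a_A)u_B+\frac{nw}2\|u\|_2^2+o\big(\log n+n\|u\|_2^2\big).$$

By Lemma A.2 (2), the first sum differs from $\sqrt{nw}\sum_{\nu\in\Lambda_A}z_\nu\beta_\nu$ by at most

$$Cnb_A|A|^{1/2}\|u\|_2\le C\gamma\big(\log n+n\|u\|_2^2\big).$$

Here $C$ does not depend on $\gamma$. We can therefore fix $\gamma$ so that, for large $n$,

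$$Q(h)-Q(h-u)\ge\sum_{\nu\in\Lambda_A}\Big(\sqrt{nw}\,z_\nu\beta_\nu+\frac5{11}nw\beta_\nu^2\Big)-\frac18\log n. \tag{B.3}$$

Let $\emptyset\ne\Gamma\subset\Lambda_A$. On $E\cap\{\lambda\cap\Lambda_A=\Gamma\}$, bound $e^{-Q(h)}$ by (B.3). Integrate out the coefficients in $\Gamma$ using $q\le C_R$, and use $\Pi(\lambda)\le\Pi(\lambda\setminus\Gamma)\prod_{\nu\in\Gamma}\kappa2^{-l}$. What remains is the integral of $e^{-Q}$ over $\{\lambda\cap\Lambda_A=\emptyset\}$, which is at most the normalizing constant. Therefore

$$\Pi_n[E\cap\{\lambda\cap\Lambda_A=\Gamma\}]\le n^{1/8}\prod_{\nu\in\Gamma}p_\nu,\qquad p_\nu=C2^{-l}n^{-1/2}e^{0.55z_\nu^2}.$$

Lemma A.2 (4) gives $\sum_A\sum_{\nu\in\Lambda_A}p_\nu\le Cn^{-1/4}$. Summing over $\Gamma$ and $A$, the posterior probability that $E$ occurs with some $\lambda\cap\Lambda_A$ nonempty is at most

$$n^{1/8}\sum_A\Big(\exp\Big\{\sum_{\nu\in\Lambda_A}p_\nu\Big\}-1\Big)\le Cn^{-1/8}.$$

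*Step 5: the rate.* With posterior probability tending to one, (B.2) thus holds with $u=0$ for every $A\in\mathcal A$. Then $|h(x)-h_0(x)|\le C(\delta_A+b_A)$ for $x\in A$. By the definition of $\mathcal A$,

$$b_A\le\delta_A+2M2^{-Lt(x)}+\rho .$$

It remains to bound $\delta_A=\sqrt2\,\delta_{A'}$, where the parent $A'$ of $A$ is not flat. If $|A'|>n^{-1/4}$, then $\delta_{A'}\le n^{-3/8}\sqrt{\log n}\lesssim\xi_n(x)$. Otherwise $\gamma\delta_{A'}<2M|A'|^{t(x)}+\rho$. Substituting $|A'|=\log n/(n\delta_{A'}^2)$ gives $\delta_{A'}\lesssim\xi_n(x)+\rho$. □

### B.2. Proofs for Section 3.2.

If $\|h-1\|_\infty\le1/4$, the coefficient of $\phi_{-10}$ is active. Adding a constant changes only this coefficient. Hence, for $E\subset\{\|h-1\|_\infty\le1/4\}$, $|a|\le1/4$, and measurable $\varphi\ge0$,

$$\int_{E+a}\varphi\,d\Pi\ge\frac{c_R}{C_R}\int_E\varphi(h+a)\,\Pi(dh). \tag{B.4}$$

*Proof of Theorem 3.3.* Since $|e_i|\ge1$, we have $V_I(h)\ge n_I/4$ whenever $\|h-h_0\|_\infty\le1/2$. The derivative bounds of Appendix A then apply with $n_I$ in place of $N$. In particular, $Q$ and $\dot Q$ are $Cn$-Lipschitz on this set, whether or not $h$ is constant on cells.

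*(i).* Here $\dot Q(h_0)=\sum_IU_I$, summed over nonempty cells, with

$$U_I=\frac{n_IS_I}{V_I}-\frac{S_I^3}{V_I^2}=\frac{S_I}{V_I}(n_I-T_I).$$

Condition on the design. Let $e_1$ be an error in cell $I$, and put $V'=V_I-e_1^2$. Since $\mathbb E[e_1/(V'+1)]=0$,

$$\mathbb E\frac{n_IS_I}{V_I}=-n_I^2\,\mathbb E\frac{e_1(e_1^2-1)}{(V'+1)(V'+e_1^2)}.$$

The last fraction vanishes when $e_1=-1$ and is positive otherwise. If $N/2\le n_I\le2N$, then $\mathbb P(V'\le4MN)\ge1/2$, so

$$\mathbb E\frac{n_IS_I}{V_I}\le-cN\,\mathbb E\big[e_1(1\wedge e_1^2/N)\mathbf 1\{e_1\ge2\}\big]\le-\frac c2N\rho_N .$$

The second inequality uses $\mathbb P(e_1=-1)=\mathbb E[e_1\mathbf 1\{e_1\ge2\}]$.

Lemma A.1 and $V_I\ge n_I$ give $\mathbb E[|S_I|^3/V_I^2]\le Cn_I^{-1/2}$. By Chebyshev's inequality, all but $o_p(K)$ cells have $N/2\le n_I\le2N$. Since $N\rho_N\ge1$, the conditional mean of $\sum_IU_I$ is at most $-cn\rho_N$ w.p.a.1. Its conditional variance is at most $Mn$, because $|U_I|\le|S_I|$. Thus $\dot Q(h_0)\le-c_1n\rho_N$ w.p.a.1, for some $c_1>0$.

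Take $\epsilon=c\rho_N$ with $c$ small, and note that $\epsilon\to0$. The Lipschitz bound on $\dot Q$ gives $Q(h+\epsilon)\le Q(h)-c_1n\rho_N\epsilon/2$ whenever $\|h-1\|_\infty\le\epsilon$. By (B.4), w.p.a.1,

$$\Pi_n[\|h-1\|_\infty\le\epsilon]\le(C_R/c_R)\exp(-cc_1n\rho_N^2/2)\to0 .$$

*(ii).* Pass to a subsequence along which the limit is zero. Put $\Delta=D_n\xi_{n,1}$, with $D_n\to\infty$ so slowly that $4\Delta^{1/t_1}\le1/K$ and $D_n^{2+1/t_1}=o(\log n)$.

Inside the first cell $I_1$, let $g$ consist of a positive tent followed by a negative tent, each of height $\Delta$ and half-width $\Delta^{1/t_1}$. Set $g=0$ elsewhere. Then $g$ is $t_1$-Hölder with constant $2$, $\int g=0$, and $n\int g^2=o(\log^2n)$. W.p.a.1,

$$\Big|\sum_ig(X_i)\Big|\le\log n,\qquad\sum_ig(X_i)^2\le\log^2n,\qquad n_{I_1}\ge N/2. \tag{B.5}$$

Couple two samples by $Y_i^\pm=\pm g(X_i)-e_i$. Their criteria differ only in the term of $I_1$, which we denote by $T^\pm/2$. Let $E_\pm=\{\|h\mp g\|_\infty<\Delta\}$, which are disjoint. Suppose that $\Pi_n^\pm(E_\pm)\to_p1$ for both signs. Then $L>J$ eventually, since neither set contains a function constant on $I_1$.

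For $h\in E_+$, adding $-S_{I_1}^+(h)/n_{I_1}$ on $I_1$ makes $T^+$ zero. This constant is $o_p(1)$ uniformly over $E_+$, and only $J+1$ fixed coefficients change. Lemma B.1 gives, w.p.a.1,

$$\Pi_n^+[E_+\cap\{T^+>\log^3n\}]\le n^{C_0(J+1)}e^{-\log^3n/2}\to0 .$$

The same holds for the other sign. Hence $E_\pm'=E_\pm\cap\{T^\pm\le\log^3n\}$ satisfy $\Pi_n^\pm(E_\pm')\to_p1$.

On $E_+\cup E_-$, (B.5) implies

$$\big|\sqrt{T^+}-\sqrt{T^-}\big|\le CN^{-1/2}\log n\,\big(1+\sqrt{T^+\wedge T^-}\big).$$

Since $N\ge n^{2r_1}$, we get $T^+-T^-=o(1)$ uniformly on $E_+'\cup E_-'$. Therefore, w.p.a.1,

$$\Pi_n^+(E_+')\,\Pi_n^-(E_-')=(1+o(1))\,\Pi_n^+(E_-')\,\Pi_n^-(E_+').$$

The left side tends to one and the right side to zero, a contradiction. □

### B.3. Proofs for Section 3.3.

*Proof of Theorem 3.6.* Let $\psi$ be the right derivative of $\ell_n$. Define the measure $\mu$ by $\mu((a,b])=\psi(b)-\psi(a)$, and put $\mu_0=\mu([-2,2])$ and $\tau=n^{1/p}$. The design is uniform throughout.

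*Step 1: one outlier must have less influence than a true bump.* We show that

$$\mu([-\tau/2,\tau/2])\le n^{r_1+o(1)}\mu_0. \tag{B.6}$$

Let $\Delta=\xi_{n,1}\log n$. Partition $[0,1]$ into intervals $A_j$ of common length $d\in[\Delta^{1/t_1},2\Delta^{1/t_1}]$. The functions

$$g_j(x)=\Delta\big(1-\operatorname{dist}(x,A_j)/d\big)_+$$

are $t_1$-Hölder with constant one. Let $g$ be the $g_j$ for which $X_1\in A_j$. With independent $u_i$ uniform on $[-1,1]$, form the samples

$$Y_i^{(1)}=g(X_i)-u_i,\qquad Y_i^{(2)}=\tau\mathbf 1\{i=1\}-u_i .$$

Denote their posteriors by $\Pi^{(1)},\Pi^{(2)}$. Put $E_1=\{\|h-g\|_\infty\le\Delta/4\}$ and $E_2=\{\|h\|_\infty\le\Delta/4\}$.

Given $X_1\in A_j$, a random permutation of the first sample has density $\#\{i:X_i\in A_j\}/(nd)$ relative to the i.i.d. model with $h_0=g_j$. This density has second moment at most two. Adaptation and Cauchy–Schwarz give $\Pi^{(1)}(E_1)\to_p1$.

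Up to ordering, the second sample is an i.i.d. sample from $Y=\tau b-u$, with $b\sim\operatorname{Bernoulli}(1/n)$, conditioned on exactly one $b_i$ being one. That event has probability at least $1/e$. This model belongs to $\mathcal P_p(t_1)$ and has $h_0\equiv\tau/n=o(\Delta)$. Thus $\Pi^{(2)}(E_2)\to_p1$.

Let $W$ be the total loss for the second sample minus that for the first. W.p.a.1 there are $h\in E_1$ and $h'\in E_2$ with $W(h)>W(h')$. Otherwise we would have

$$\Pi^{(2)}(E_1)\Pi^{(1)}(E_2)\ge\Pi^{(1)}(E_1)\Pi^{(2)}(E_2),$$

which is incompatible with the two limits just proved. Now

$$W(h)-W(h')=\sum_i\int_{h'(X_i)}^{h(X_i)}\big\{\psi(a-Y_i^{(2)})-\psi(a-Y_i^{(1)})\big\}\,da .$$

The term $i=1$ is at most $-(\Delta/2)\mu([-\tau/2,-2])$. Each other term is at most

$$2\Delta\,\mathbf 1\{g(X_i)>0\}\,\mu([u_i-2\Delta,u_i+2\Delta]).$$

These bounds do not depend on $h,h'$, and their sum has expectation at most $12nd\Delta^2\mu_0$. By Markov's inequality, the sum is at most $24nd\Delta^2\mu_0$ with probability at least $1/2$. We obtain the deterministic inequality

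$$\mu([-\tau/2,-2])\le48nd\Delta\,\mu_0=n^{r_1+o(1)}\mu_0 .$$

Reversing the signs of $g$ and $\tau$ bounds $\mu([2,\tau/2])$, which proves (B.6).

No property of the prior has been used. For a quadratic loss, $\mu$ is a positive multiple of Lebesgue measure. Then (B.6) gives $1/p\le r_1$, that is, $p\ge2+1/t_1$.

*Step 2: limited influence creates bias.* Suppose $r_2>(p-1)r_1$. Choose $r>r_1$ with $(p-1)r<r_2$, and set

$$\sigma=n^r,\qquad\pi=\sigma^{-p},\qquad\delta=\pi\sigma .$$

Then $\delta\to0$ and $\delta/\xi_{n,2}\to\infty$. Since $pr<2r_2\le2/3$, we also have $\sigma=o(\tau)$ and $n\pi\to\infty$.

Take $u_i$ uniform on $[-3,3]$ and $b_i\sim\operatorname{Bernoulli}(\pi)$, all independent, and form

$$Y_i^{(3)}=1-u_i,\qquad Y_i^{(4)}=1-u_i+\sigma b_i .$$

Both models belong to $\mathcal P_p(t_2)$, with $h_0\equiv1$ and $h_0\equiv1+\delta$ respectively. Put $\Psi_j(a)=\sum_i\psi(1+a-Y_i^{(j)})$. We claim that, w.p.a.1,

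$$\Psi_3(\delta/4)>0>\Psi_4(3\delta/4). \tag{B.7}$$

Suppose $\Psi_3(\delta/4)\le0$. By monotonicity of $\psi$, adding $\delta/5$ does not increase the loss of any $h$ with $\|h-1\|_\infty\le\delta/20$. The shifted ball is disjoint from the original. By (B.4), the original ball then has posterior mass at most $(1+c_R/C_R)^{-1}$. Adaptation excludes this w.p.a.1. The second inequality follows in the same way, by shifting the ball around $1+\delta$ by $-\delta/5$.

On the other hand,

$$\Psi_4(3\delta/4)-\Psi_3(\delta/4)=\sum_i\mu\big((u_i+\delta/4,\,u_i+3\delta/4]\big)-\sum_{i:b_i=1}\mu\big((u_i+3\delta/4-\sigma,\,u_i+3\delta/4]\big).$$

Since $\sqrt n\delta\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, w.p.a.1, every point of $[-2,2]$ lies in at least $n\delta/24$ of the intervals in the first sum. That sum is therefore at least $n\delta\mu_0/24$. By (B.6), the second sum is w.p.a.1 at most

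$$2n\pi\,n^{r_1+o(1)}\mu_0=2n^{r_1-r+o(1)}\,n\delta\mu_0 .$$

The difference is thus nonnegative w.p.a.1, contradicting (B.7). □

## References

Ben-Hamou, Anna and Arnaud Guyader (2023). "On Deviation Probabilities in Non-Parametric Regression with Heavy-Tailed Noise". arXiv:2301.10498.

Brown, Lawrence D., T. Tony Cai, and Harrison H. Zhou (2008). "Robust Nonparametric Estimation via Wavelet Median Regression". *The Annals of Statistics* 36(5).

Candès, Emmanuel and Terence Tao (2007). "The Dantzig Selector: Statistical Estimation When p Is Much Larger than n". *The Annals of Statistics* 35(6).

Catoni, Olivier (2012). "Challenging the Empirical Mean and Empirical Variance: A Deviation Study". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48(4).

Chen, Xiaohong and Timothy M. Christensen (2015). "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions". *Journal of Econometrics* 188(2).

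Chernozhukov, Victor and Han Hong (2003). "An MCMC Approach to Classical Estimation". *Journal of Econometrics* 115(2).

Chichignoud, Michaël and Johannes Lederer (2014). "A Robust, Adaptive M-Estimator for Pointwise Estimation in Heteroscedastic Regression". *Bernoulli* 20(3).

Giné, Evarist, Friedrich Götze, and David M. Mason (1997). "When Is the Student t-Statistic Asymptotically Standard Normal?" *The Annals of Probability* 25(3).

Hansen, Lars Peter, John Heaton, and Amir Yaron (1996). "Finite-Sample Properties of Some Alternative GMM Estimators". *Journal of Business & Economic Statistics* 14(3).

Hoffmann, Marc, Judith Rousseau, and Johannes Schmidt-Hieber (2015). "On Adaptive Posterior Concentration Rates". *The Annals of Statistics* 43(5).

Ito, Hirotaka (2025). "Uniform and Locally Adaptive Quasi-Bayesian Inference for Conditional Moment Models". Working paper, Universitat Pompeu Fabra, version of April 23.

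Kankanala, Sid (2025). "Generalized Bayes in Conditional Moment Restriction Models". arXiv:2510.01036.

Minsker, Stanislav and Mohamed Ndaoud (2021). "Robust and Efficient Mean Estimation: An Approach Based on the Properties of Self-Normalized Sums". *Electronic Journal of Statistics* 15(2).

Naulet, Zacharie (2022). "Adaptive Bayesian Density Estimation in Sup-Norm". *Bernoulli* 28(2).

Newey, Whitney K. and Richard J. Smith (2004). "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators". *Econometrica* 72(1).

Ročková, Veronika and Judith Rousseau (2023). "Ideal Bayesian Spatial Adaptation". *Journal of the American Statistical Association* 119(547).

Stone, Charles J. (1982). "Optimal Global Rates of Convergence for Nonparametric Regression". *The Annals of Statistics* 10(4).

Sun, Qiang, Wen-Xin Zhou, and Jianqing Fan (2020). "Adaptive Huber Regression". *Journal of the American Statistical Association* 115(529).

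Syring, Nicholas and Ryan Martin (2023). "Gibbs Posterior Concentration Rates under Sub-Exponential Type Losses". *Bernoulli* 29(2).

Yoo, William Weimin, Vincent Rivoirard, and Judith Rousseau (2017). "Adaptive Supremum Norm Posterior Contraction: Wavelet Spike-and-Slab and Anisotropic Besov Spaces". arXiv:1708.01909.
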